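# Trapping at the Stability Threshold in Dither Frequency Adaptation for Lie-bracket Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber, Gharesifard and Ebenbauer proposed to find a stabilizing dither frequency by sampling the integrator $\dot w=\|x\|^2$. We show that the limit frequency can fail to be stabilizing on an open set of initial conditions, even for linear vector fields. We consider smooth time-invariant vector fields, smooth dithers and nonresonant sampling, and attach two Floquet coefficients $c>0$ and $\mu$ to a simple, transversal stability threshold. If $\mu>c$, solutions that start slightly below the threshold with a small state never pass it. Almost all of them converge to it, and their state decays only like $t^{-(1+c/\mu)/2+o(1)}$. If the vector fields are linear and $0<\mu<c$, almost all of them pass. The trap occurs in every planar linear system with sine and cosine dithers whose drift has negative trace and whose input commutator has positive determinant, for all but countably many sufficiently large gains. The decay exponent then tends to $3/4$ as the gain grows.

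## I. Introduction

Let $x(t)\in\mathbb R^n$ evolve according to

$$\dot x=f_0(x)+\sqrt{\omega}\sum_{i=1}^l f_i(x)\,u_i(\omega t),\tag{S}$$

where $f_i(0)=0$ and the dithers $u_i$ are $2\pi$-periodic with zero mean. For large $\omega$, its solutions follow those of the Lie-bracket system

$$\dot{\bar x}=f_0(\bar x)+\sum_{i<j}\gamma_{ij}[f_i,f_j](\bar x),\qquad \gamma_{ij}=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\theta u_j(\theta)u_i(\tau)\,d\tau\,d\theta .\tag{LBS}$$

Under global Lipschitz conditions, global exponential stability of (LBS) passes to (S) for all large $\omega$ [1, Theorem 2]. The bound on $\omega$ obtained there is very conservative, so the authors propose to search for a frequency online. With a sampling period $h>0$ (their $t_f$) and $t_k=t_0+kh$, their law is

$$\dot x=f_0(x)+\sqrt{w_k}\sum_{i=1}^l f_i(x)\,u_i(w_kt),\qquad \dot w=\|x\|^2,\qquad w_k=w(t_k),\tag{A}$$

for $t\in[t_k,t_{k+1})$, with $x(t_0)=x_0$ and $w_0>0$. According to [1, Lemma 1], if $h$ is large enough, then $x(t)\to0$ and $w(t)$ has a finite limit $w_\infty$.

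This paper asks whether the search succeeds. *Is (S) exponentially stable at $\omega=w_\infty$, at least for almost all initial conditions?*

Stability results for Lie-bracket approximations usually concern a fixed, sufficiently large frequency. This is the case in [2] and in the more recent global and higher-order results [3], [4]. Suttner [5] adapts the dither to obtain convergence in extremum seeking. We know of no result on the stability of (S) at the limit frequency of (A).

The analogous question for adaptive gains goes back to controllers such as that of Willems and Byrnes [6]. Piecewise constant gains, and generic stability of the resulting limit systems, were studied by Ilchmann and Owens [7] and Townley [8]. Krstić [9] approached the question for backstepping designs through invariant manifolds. The closest negative result is due to Townley [10], who used a quadratic nonlinearity to obtain a non-stabilizing parameter estimate on an open set of initial conditions. Laws that are designed to settle at a bifurcation appear in [11].

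We find that (A) can fail without any nonlinearity in (S). An update of the frequency shifts the dither phase by $t_{k+1}(w_{k+1}-w_k)$. These shifts can damp the state enough to stop the integrator at the stability boundary. We give a criterion for this effect, determine the resulting decay exponent, and show that the effect is typical of planar linear high-gain designs.

## II. Main Results

We use three assumptions. "Almost every" and "null" refer to Lebesgue measure in $(x_0,w_0)$, with $t_0$ fixed.

**Assumption 1** (Regularity). The $u_i$ are smooth and $2\pi$-periodic with zero mean. The $f_i$ are smooth, time-invariant and globally Lipschitz, and $f_i(0)=0$.

Put $A_i=Df_i(0)$, and call the system *linear* if $f_i(x)=A_ix$ for all $i$. To separate amplitude from frequency, let

$$A(a,\phi)=A_0+\sqrt a\sum_{i=1}^lA_iu_i(\phi).$$

Let $\Lambda(a,\nu)$ be the largest real part of a Floquet exponent of $\dot x=A(a,\nu t)x$, and put $\lambda(\omega)=\Lambda(\omega,\omega)$. We call $\omega$ *stabilizing* if $\lambda(\omega)<0$. This is equivalent to local exponential stability of the origin for (S), and to global exponential stability in the linear case.

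**Assumption 2** (Simple threshold). At $a=\nu=\omega_c>0$, the Floquet multipliers on the unit circle consist of either

1. one algebraically simple multiplier, equal to $1$ or $-1$ (put $m=1$), or
2. one algebraically simple pair $e^{\pm2\pi i\beta/\omega_c}$ with $0<\beta<\omega_c/2$ (put $m=2$).

All other multipliers lie inside the circle, and $c:=-\lambda'(\omega_c)>0$.

Thus stability is gained as the frequency increases through $\omega_c$.

**Assumption 3** (Nonresonant sampling). The numbers $\pi$ and $\omega_ch$, together with $\beta h$ if $m=2$, are linearly independent over $\mathbb Q$.

This excludes only countably many $h$ when $m=1$, or when $m=2$ and $\beta/\omega_c$ is irrational.

For $w$ near $\omega_c$, Lemma 3 provides Floquet coordinates $x=P(w,\phi)z$, where $z=(y,v)$ and $y\in\mathbb R^m$ is the critical component. In these coordinates the linearization of (S) is $\dot y=R_c(w)y$, $\dot v=R_s(w)v$, and $R_c(\omega_c)$ is skew-symmetric.

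Let $\mathbb T$ be the set of pairs $\zeta=(\phi,\xi)$ with $\phi\in\mathbb R/4\pi\mathbb Z$ and $\xi$ a unit vector in $\mathbb R^m$. Write $\langle\cdot\rangle$ for the uniform mean on $\mathbb T$, and set

$$\zeta\cdot s=(\phi+\omega_cs,\;e^{R_c(\omega_c)s}\xi),\qquad Q(\phi)=(P^{-1}\partial_\phi P)(\omega_c,\phi).$$

With $Q_{cc}$ the upper left $m\times m$ block of $Q$, define

$$b(\zeta)=\xi^\top Q_{cc}(\phi)\xi,\qquad q(\zeta)=\int_0^h\big\|P(\omega_c,\phi+\omega_cs)\,(e^{R_c(\omega_c)s}\xi,\,0)\big\|^2ds,$$

$$\mu=\frac{\langle q(\zeta)\,b(\zeta\cdot h)\rangle}{\langle q\rangle}.\tag{1}$$

The number $\mu$ is the mean damping of the critical mode per unit phase shift. It is a weighted form of the geometric amplitude factor known from dissipative adiabatic systems [12].

**Theorem 1** (Trapping). *Let Assumptions 1–3 hold and let $\mu>c$. There is $\epsilon'>0$ such that, for every $t_0$, some open set $\mathcal U\supset\{0\}\times(\omega_c-\epsilon',\omega_c)$ has the following properties.*

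1. *For every $(x_0,w_0)\in\mathcal U$, the solution of (A) satisfies $w(t)<\omega_c$ for all $t\ge t_0$, and $w_\infty$ is not stabilizing.*
2. *For almost every $(x_0,w_0)\in\mathcal U$, we have $w_\infty=\omega_c$ and, with $\alpha=c/\mu\in(0,1)$,*

$$\omega_c-w(t)=t^{-\alpha+o(1)},\qquad \|x(t)\|=t^{-(1+\alpha)/2+o(1)}\qquad(t\to\infty).\tag{2}$$

All proofs are in Appendix B. As motivation for (2), balance the instability $c(\omega_c-w)$ against the damping $\mu t\dot w$. This gives $\omega_c-w\approx t^{-c/\mu}$. The balance can persist when both terms dominate $1/t$, that is, when $c<\mu$. The next theorem shows that this boundary is sharp.

**Theorem 2** (Passage). *Let the system be linear, let Assumptions 1–3 hold, and let $\mu<c$. There is $\epsilon'>0$ such that the following holds for every $t_0$.*

1. *If $\mu>0$, the initial conditions with $w_\infty\in(\omega_c-\epsilon',\omega_c]$ form a null set. In particular, $w$ eventually exceeds $\omega_c$ for almost every $(x_0,w_0)$ with $w_0>\omega_c-\epsilon'$.*
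2. *If $\mu\le0$, the initial conditions with both $w_\infty\in(\omega_c-\epsilon',\omega_c]$ and $t\|x(t)\|^2\to0$ form a null set.*

For long sampling periods the criterion can be read from a stability chart. Multiply $f_1,\dots,f_l$ by $\sqrt g$, where $g$ is a gain, and let $\omega_c(g)$ be the continuation of the threshold for $g$ near $1$.

**Lemma 1** (Gain criterion). *Under Assumptions 1 and 2,*

$$\langle b\rangle=-\partial_\nu\Lambda(\omega_c,\omega_c)=c\,(1+E),\qquad E:=\frac{d\log\omega_c}{d\log g}\Big|_{g=1}.$$

*If $m=1$, then $|\mu-\langle b\rangle|\le4\pi\max|b|/(\omega_ch)$. If $m=2$ and $\beta/\omega_c$ is irrational, then $\mu\to\langle b\rangle$ as $h\to\infty$.*

Hence a simple threshold that rises with the gain, in the sense that $E>0$, is a trap for all sufficiently long nonresonant sampling periods.

In the plane we can verify the criterion for a whole class of systems, with any sampling period. Consider

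$$\dot x=A_0x+\sqrt{g\omega}\,(A_1\sin\omega t+A_2\cos\omega t)\,x,\qquad x\in\mathbb R^2.\tag{3}$$

Its Lie-bracket system has the matrix $A_0+\frac g2[A_1,A_2]$, where $[A_1,A_2]=A_1A_2-A_2A_1$. This matrix is Hurwitz for all large $g$ if

$$\operatorname{tr}A_0<0,\qquad\det[A_1,A_2]>0.\tag{4}$$

Apart from the borderline case $\det[A_1,A_2]=0$, condition (4) is also necessary.

**Theorem 3** (Planar high-gain systems). *Suppose (4) holds, and fix $h>0$. For every sufficiently large $g$, system (3) has a threshold $\omega_c(g)$ satisfying Assumption 2, every $\omega>\omega_c(g)$ is stabilizing, and*

$$c/\mu=\tfrac12+O(1/g).$$

*Assumption 3 holds for all but countably many of these $g$. For those gains Theorem 1 applies, and the decay exponent of the state is $\frac34+O(1/g)$.*

Finally, the threshold-switching idea of [7], [8] carries over and removes the trap for linear systems.

**Lemma 2** (Rounded frequencies). *Let the system be linear, let Assumption 1 hold, and let (LBS) be exponentially stable. Fix $\Omega,h,w_0>0$ and $t_0$. In the state equation of (A), replace $w_k$ by $\Omega\lceil w(t_k)/\Omega\rceil$. Then the applied frequency is eventually constant and $x(t)\to0$ exponentially. The final frequency is stabilizing for all $x_0$ outside a countable union of proper subspaces.*

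## III. Examples

Both alternatives occur in systems that can be solved in a rotating frame, as in the classical example of Markus and Yamabe [13]. The values below are exact and are derived in Appendix B. Write $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**System Dynamics.** The first system is

$$\dot x=-\tfrac45x+\sqrt\omega\begin{pmatrix}\cos\omega t&\sin\omega t\\ \sin\omega t&-\cos\omega t\end{pmatrix}x.\tag{5}$$

The second is

$$\begin{aligned}\dot x_1&=\tfrac15x_1+\sqrt\omega\,(x_3\cos\omega t-x_2\sin\omega t),\\ \dot x_2&=-2x_2+\sqrt\omega\,x_1\cos\omega t,\\ \dot x_3&=-2x_3+\sqrt\omega\,x_1\sin\omega t.\end{aligned}\tag{6}$$

**Results.**

| System | Matrix of (LBS) | Stabilizing frequencies | $\omega_c$ | $c$ | $\mu$ |
|---|---|---|---|---|---|
| (5) | $-\frac45I+J$ | $(0,\frac45)\cup(\frac{16}5,\infty)$ | $\frac{16}5$ | $\frac38$ | $1$ |
| (6) | $\operatorname{diag}(-\frac45,-\frac32,-\frac32)$ | $(1,\infty)$ | $1$ | $\frac8{21}$ | $\frac17$ |

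Both systems satisfy the hypotheses of [1, Lemma 1] for every $h>0$. Neither needs Assumption 3, because $q$ and $b$ are constant.

**Observations.** For (5), almost every solution of (A) starting in $\mathcal U$ satisfies

$$\tfrac{16}5-w(t)=t^{-3/8+o(1)},\qquad\|x(t)\|=t^{-11/16+o(1)}.$$

Freezing the frequency at any finite time leaves an unstable system. At the limit frequency, (5) has nonzero solutions of constant norm.

For (6), almost every solution with $w_0>1-\epsilon'$ ends at a stabilizing frequency.

The drift of (5) is stable, but trapping does not depend on this. The same dithers with the unstable drift $A_0=\operatorname{diag}(1,-2)$ satisfy (4), so Theorem 3 applies.

## IV. Discussion and Outlook

Theorem 1 is consistent with [1, Lemma 1], since the state and the frequency both converge. It shows that their convergence does not certify the frequency. Near a trap, the state decays because the dither phase keeps being shifted. The exponential rate of [1, Theorem 2] is then lost in the adaptive loop.

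The mechanism differs from that in [10], since the criterion and the exponent depend only on the linearization of (S) and on $h$. By Lemma 1, choosing a long sampling period, as [1] requires, does not remove the trap when the threshold rises with the gain.

The results have limits. We give no lower bound on the size of $\mathcal U$, which may shrink as $g$ or $h$ grows. We do not decide the case $\mu=c$. For $\mu\le0$ we do not treat solutions along which $t\|x(t)\|^2$ fails to tend to zero. Vector fields that are nonsmooth at the origin, such as the scalar example in [1], lie outside Assumption 1. It remains open whether, for a linear system, (A) can converge to an exponentially unstable frequency on a set of positive measure.

## Appendix A: Auxiliary Results

Assumptions 1 and 2 hold throughout this appendix. Lemmas 4 and 5 also use Assumption 3, but only to construct the function $\chi$.

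**Lemma 3** (Floquet coordinates). *On some interval $\mathcal I=[\omega_c-\epsilon_0,\omega_c+\epsilon_0]$ there are smooth real matrices $P(w,\phi)$ and $R(w)=\operatorname{diag}(R_c(w),R_s(w))$ such that $P$ is invertible and $4\pi$-periodic in $\phi$, and*

$$w\,\partial_\phi P+PR=A(w,\phi)P.\tag{7}$$

*The matrix $R_c-\lambda(w)I$ is skew-symmetric, with eigenvalues $\pm i\beta$ at $\omega_c$ if $m=2$. Moreover, $R_s+R_s^\top$ is negative definite, and $\lambda>0$ on $[\omega_c-\epsilon_0,\omega_c)$.*

Consider a solution of (A) with $x_0\neq0$, so that $x(t)$ never vanishes. Whenever $w_k\in\mathcal I$, put

$$\phi_k=w_kt_k,\qquad z_k=(y_k,v_k)=P(w_k,\phi_k)^{-1}x(t_k),$$

$$\delta_k=\omega_c-w_k,\qquad d_k=w_{k+1}-w_k,\qquad\Delta_k=t_{k+1}d_k,\qquad\psi_k=t_k\delta_k.$$

The following identities are exact:

$$\phi_{k+1}=\phi_k+w_kh+\Delta_k,\qquad\psi_{k+1}-\psi_k=h\delta_k-\Delta_k.\tag{8}$$

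Given $\eta,\epsilon>0$, call the index $k$

- *small* if $0\le\delta_k\le\epsilon$, $t_k\ge1/\epsilon$ and $t_k\|z_k\|^2\le\epsilon$;
- *aligned* if $\|v_k\|\le\eta\|y_k\|$.

For an aligned index and a function $\chi$ on $\mathbb T$, define

$$\zeta_k=(\phi_k,\,y_k/\|y_k\|),\qquad r_k=\|y_k\|^2\exp\big(2t_k\|y_k\|^2\chi(\zeta_k)\big).$$

**Lemma 4** (One sampling step). *There are $C\ge1$ and $\theta\in(0,1)$ with the following property. For every $\eta\in(0,\frac12]$ there are a smooth $\chi$ and $0<\epsilon<\min\{\eta,\epsilon_0\}$ such that, for every small $k$:*

*(a) $C^{-1}t_k\|z_k\|^2\le\Delta_k\le Ct_k\|z_k\|^2\le1$, and $t_{k+1}\|z_{k+1}\|^2\le2t_k\|z_k\|^2$.*

*(b) If $k$ is not aligned, then $\|v_{k+1}\|\le\theta\|v_k\|$.*

*(c) If $k$ is aligned, then so is $k+1$. Moreover, $\frac12\le r_j/\|z_j\|^2\le2$ for $j=k,k+1$, and*

$$\frac{\|v_{k+1}\|}{\|y_{k+1}\|}\le\theta\frac{\|v_k\|}{\|y_k\|}+C(\Delta_k+\|z_k\|).$$

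*(d) If $k$ is aligned, and either the system is linear or $\psi_k\ge\eta^{-2}$, then*

$$\Big|\tfrac12\log\frac{r_{k+1}}{r_k}-ch\delta_k+\mu\Delta_k\Big|\le C\eta\,(h\delta_k+\Delta_k).\tag{9}$$

An index that is not aligned satisfies $\|z_j\|\le2\|v_j\|/\eta$. Therefore, if $K,\dots,k-1$ are small and not aligned, (a) and (b) give

$$\|z_k\|\le\frac4{\eta\theta}\,\theta^{k-K}\|z_K\|.\tag{10}$$

**Lemma 5** (Phase shifts remain small). *Suppose $\mu>0$ and $C\eta\le\frac12\min\{c,\mu\}$. There is $\epsilon'\in(0,\epsilon)$ with the following property. Let $k$ be small and aligned, let (9) hold, and suppose*

$$\delta_k\le\epsilon',\qquad t_k\ge1/\epsilon',\qquad t_kr_k\le\epsilon/2.\tag{11}$$

*Then (11) holds at $k+1$, and $k+1$ is small provided $\delta_{k+1}\ge0$.*

Let $F_k$ be the smooth map $(x(t_k),w_k)\mapsto(x(t_{k+1}),w_{k+1})$. Call a solution *regular* if $DF_k$ is invertible at $(x(t_k),w_k)$ for every $k\ge0$.

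**Lemma 6** (Exceptional solutions).

*(a) The initial conditions of regular solutions for which $x(t)\to0$ exponentially and $w_\infty\in(\omega_c-\epsilon_0,\omega_c]$ form a null set.*

*(b) For a linear system, almost every solution is regular.*

*(c) $DF_k$ is invertible at $x=0$. It is also invertible when $t_k\ge1$, $0\le\delta_k\le\epsilon_0$, and $t_k\|z_k\|$ is below a positive constant independent of $k$.*

## Appendix B: Proofs

We write $X\asymp Y$ when $X/Y$ is bounded above and below by positive constants.

### A. Proofs of Main Results

**Proof of Theorem 1.** Put

$$\sigma=\tfrac12(c+\mu),\qquad\sigma_0=\min\{c/2,\,(\mu-c)/4\}.$$

Choose $\eta\le\frac12$ with $C\eta\le\sigma_0$, and take $\chi,\epsilon,\epsilon'$ from Lemmas 4 and 5. Let $\psi_*=\max\{\eta^{-2},2/\sigma_0,4/\mu\}$. Choose $H_*$ so that

$$2Ce^{-2H_*+2\sigma(\psi_*+1)}\le h\psi_*,$$

and define

$$H_k=\tfrac12\log(t_k^2r_k)-\sigma\psi_k .$$

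Call $k$ *trapped* if it is small and aligned, satisfies (11), and has $\psi_k\ge\psi_*$ and $H_k\le-H_*$.

*Step 1: if $k$ is trapped, then so is $k+1$.* By (8) and (9),

$$\begin{aligned}H_{k+1}-H_k&\le\frac h{t_k}-(\sigma-c-C\eta)h\delta_k-(\mu-\sigma-C\eta)\Delta_k\\&\le\frac h{t_k}(1-\sigma_0\psi_k)\le-\frac h{t_k}.\end{aligned}\tag{12}$$

If $\psi_k\ge\psi_*+1$, then $\psi_{k+1}\ge\psi_*$ because $\Delta_k\le1$. Otherwise,

$$t_k\Delta_k\le2Ct_k^2r_k=2Ce^{2H_k+2\sigma\psi_k}\le h\psi_*\le t_kh\delta_k,$$

and (8) gives $\psi_{k+1}\ge\psi_k$. In both cases $\psi_{k+1}\ge\psi_*$, so $\delta_{k+1}>0$. Lemmas 4(c) and 5 give the remaining conditions.

*Step 2: construction of $\mathcal U$.* Fix $\bar w\in(\omega_c-\epsilon',\omega_c)$. Choose $K\ge0$ with $t_K\ge1/\epsilon'$ and $t_K(\omega_c-\bar w)>2\psi_*$. As $(x_0,w_0)\to(0,\bar w)$, we have $(z_K,w_K)\to(0,\bar w)$. Solutions with $x_0=0$ are constant, so assume $x_0\ne0$.

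Estimate (10) and Lemma 4(a) bound $t_k\|z_k\|$ and $w_k-w_K$ by quantities that tend to zero with $z_K$, uniformly in $k$. By induction, for initial conditions in a sufficiently small neighborhood of $(0,\bar w)$, every $k\ge K$ up to and including the first aligned index is small and has $\delta_k\ge(\omega_c-\bar w)/2$. In particular, $\psi_k\ge\psi_*$. Shrinking the neighborhood makes $t_k\|z_k\|$ as small as required, so the first aligned index, if it exists, is trapped.

If there is no aligned index $k\ge K$, then $x(t)\to0$ exponentially and $w_\infty<\omega_c$. After a further shrinking, such solutions are regular by Lemma 6(c), using continuity for $k<K$. They form a null set by Lemma 6(a).

Let $\mathcal U$ be the union of these neighborhoods, each taken inside $\mathbb R^n\times(\omega_c-\epsilon',\omega_c)$. For every solution from $\mathcal U$ we have $w(t)<\omega_c$ and $\lambda(w_\infty)\ge0$. This proves part 1.

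*Step 3: trapped solutions converge to the threshold.* Put $s_k=t_kr_k/\delta_k$. Then

$$\log\frac{s_{k+1}}{s_k}=\log\frac{t_{k+1}}{t_k}+\log\frac{r_{k+1}}{r_k}-\log\Big(1-\frac{d_k}{\delta_k}\Big).\tag{13}$$

The first term lies in $[0,h\delta_k]$. Since $d_k/\delta_k\le\Delta_k/\psi_*\le\frac12$, we also have $0\le-\log(1-d_k/\delta_k)\le\mu\Delta_k/2$. Thus (9) yields

$$ch\delta_k-3\mu\Delta_k\le\log\frac{s_{k+1}}{s_k}\le(3c+1)h\delta_k-\tfrac12\mu\Delta_k .$$

Here $\Delta_k\asymp s_k\delta_k$. So $\log s_k$ has bounded increments, increases when $s_k$ is small, and decreases when $s_k$ is large. It is therefore bounded, and

$$\|z_k\|^2\asymp d_k\asymp\delta_k/t_k.\tag{14}$$

Since $\sum d_k<\infty$ and $\sum1/t_k=\infty$, the decreasing sequence $\delta_k$ tends to zero. Hence $t_k\|z_k\|^2\to0$, and Lemma 4(c) gives $\|v_k\|/\|y_k\|\to0$. Finally, $H_k=\frac12\log(s_k\psi_k)-\sigma\psi_k$ tends to $-\infty$ by (12). As $\psi_k\ge\psi_*$, this forces $\psi_k\to\infty$.

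*Step 4: the exponent.* By Step 3, Lemma 4(d) applies for all large $k$ with any prescribed $\eta$. Changing $\eta$ changes $r_k$ and $s_k$ by bounded factors and does not affect (14).

Multiply (9) by $\ell_k=1/(t_{k+1}\delta_k)$, and use (13) and (14). This gives

$$\mu\frac{d_k}{\delta_k}=\frac{ch}{t_{k+1}}-\frac{\ell_k}2\log\frac{s_{k+1}}{s_k}+O\Big(\frac{\eta+\ell_k}{t_k}\Big),$$

with a constant independent of $\eta$. We have $\ell_k\to0$ and $\ell_{k+1}-\ell_k=O(\ell_k/t_k)$. Since $\log s_k$ is bounded, summation by parts shows that the terms containing $\ell_j$, summed over $j<k$, contribute $o(\log t_k)$.

The squares of $d_j/\delta_j$ are summable, so $\sum_{j<k}d_j/\delta_j=-\log\delta_k+O(1)$. Consequently,

$$\limsup_{k\to\infty}\Big|\mu\frac{\log\delta_k}{\log t_k}+c\Big|=O(\eta).$$

Letting $\eta\to0$ and using (14) proves (2) at the sampling times. It holds between them because $w$ is monotone and $\|x(t)\|\asymp\|z_k\|$ on $[t_k,t_{k+1}]$. ∎

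**Proof of Theorem 2.** Choose $\sigma$ with $\max\{0,\mu\}<\sigma<c$, and $\eta\le\frac12$ with $C\eta\le\min\{c-\sigma,\sigma-\mu\}$. If $\mu>0$, also require $C\eta\le\mu/2$ and take $\epsilon'$ from Lemma 5. Otherwise put $\epsilon'=\epsilon$.

Consider a solution with $x_0\neq0$ in the set described in the theorem. For large $k$ we have $0\le\delta_k<\epsilon'$. Linearity gives $d_k\asymp\|z_k\|^2$, and hence

$$\sum\|z_k\|^2<\infty.\tag{15}$$

We claim that either $x$ decays exponentially, or all large indices are small and aligned.

In part 2 all large indices are small by hypothesis, so the claim follows from (10) and Lemma 4(c). In part 1, (15) gives $\liminf t_k\|z_k\|^2=0$. Choose a large $K$ at which $t_K\|z_K\|^2$ is sufficiently small. By (10), induction, and $t_k/t_K\le1+h(k-K)$, we have $t_k\|z_k\|^2\le\epsilon/4$ up to and including the first aligned index. If there is none, $x$ decays exponentially. Otherwise Lemma 5 applies from that index on. This proves the claim.

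Suppose that all large indices are small and aligned. By (8) and (9), the increment of $\frac12\log r_k-\sigma\psi_k$ is at least

$$(c-\sigma-C\eta)h\delta_k+(\sigma-\mu-C\eta)\Delta_k\ge0.$$

Since $\sigma\psi_k\ge0$, the sequence $r_k$ is bounded away from zero, which contradicts (15). So $x$ decays exponentially, and Lemma 6(a),(b) completes the proof. ∎

**Proof of Lemma 1.** Keep $a=\omega_c$ and substitute $x=P(\omega_c,\phi)z$ with $\phi=\nu t$. By (7),

$$\frac{dz}{d\phi}=\frac1\nu\big(R(\omega_c)-(\nu-\omega_c)Q(\phi)\big)z.$$

The product of the $m$ critical multipliers over $[0,4\pi]$ is $e^{4\pi m\Lambda/\nu}$. At $\nu=\omega_c$ the system is block diagonal, and the two blocks have disjoint multipliers. By variation of constants, the logarithmic $\nu$-derivative of the product is the integral of the trace of the critical block of the differentiated coefficient matrix. Since $\operatorname{tr}R_c(\omega_c)=0$, this says

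$$\frac{4\pi m}{\omega_c}\,\partial_\nu\Lambda=-\frac1{\omega_c}\int_0^{4\pi}\operatorname{tr}Q_{cc}\,d\phi=-\frac{4\pi m}{\omega_c}\langle b\rangle.$$

Differentiating $\Lambda(g\omega_c(g),\omega_c(g))=0$ gives $\partial_a\Lambda=cE$. As $c=-\partial_a\Lambda-\partial_\nu\Lambda$, we obtain $-\partial_\nu\Lambda=c(1+E)$.

By (1), $|\mu-\langle b\rangle|\le\max|b|\,\max|q/\langle q\rangle-1|$. For $m=1$, the integrand defining $q$ is positive and $4\pi/\omega_c$-periodic, so the last factor is at most $4\pi/(\omega_ch)$. For $m=2$ it tends to zero, because an irrational linear flow on the torus is uniformly equidistributed. ∎

**Proof of Theorem 3.** *Step 1: normal form.* The commutator is traceless with positive determinant. After a linear change of coordinates it is a nonzero multiple of $J$. We use these coordinates only to compute multipliers. Since $\operatorname{tr}([A_1,A_2]A_i)=0$ for $i=1,2$, both $A_1$ and $A_2$ are now symmetric. Their traceless parts are linearly independent, because the commutator is nonzero.

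The traceless part of $A_1\sin\phi+A_2\cos\phi$ therefore traces an ellipse:

$$B(\phi)=\varrho(\phi)\,e^{\vartheta(\phi)J}Z,\qquad Z=\operatorname{diag}(1,-1),\qquad\varrho>0.$$

After conjugating by $Z$ if necessary, $\vartheta$ is strictly increasing and $\vartheta(\phi+\pi)=\vartheta(\phi)+\pi$.

Put $\kappa=-\frac12\operatorname{tr}A_0>0$, $p=\sqrt{ga}/\nu$ and $\tau=1/\nu$. The scalar parts of the dither terms integrate to zero over a period. The monodromy matrix is thus $e^{-2\pi\kappa\tau}M(p,\tau)$, where $M\in SL_2(\mathbb R)$ is the monodromy of

$$dx/d\phi=\big(\tau(A_0+\kappa I)+pB(\phi)\big)x .$$

The matrix $M$ is analytic in $(p,\tau)$, and exponential stability is equivalent to

$$|\operatorname{tr}M(p,\tau)|<2\cosh(2\pi\kappa\tau).\tag{16}$$

*Step 2: the case $\tau=0$.* Let $U$ be the transition matrix over $[0,\pi]$. Since $B(\phi+\pi)=-B(\phi)=JB(\phi)J^{-1}$, we have $M=-(J^{-1}U)^2$. Hence

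$$\operatorname{tr}M(p,0)=2-T(p)^2,\qquad T(p):=\operatorname{tr}(J^{-1}U).$$

Expand $U$ in its Peano–Baker series. Terms of odd order do not contribute to $T$, and

$$T(p)=2\sum_{j\ge1}p^{2j}\int_{\pi>\phi_1>\dots>\phi_{2j}>0}\Big(\prod_{i=1}^{2j}\varrho(\phi_i)\Big)\sin\Big(\sum_{i=1}^{2j}(-1)^{i-1}\vartheta(\phi_i)\Big)\,d\phi .$$

Each alternating sum lies in $(0,\pi)$, so every coefficient is positive. There is therefore a unique $p_*>0$ with $T(p_*)=2$. Moreover, $T'(p_*)>0$, and $|\operatorname{tr}M(p,0)|<2$ for $0<p<p_*$.

*Step 3: the threshold.* For $a=\nu=\omega$ we have $p=\sqrt{g/\omega}$ and $\tau=p^2/g$. Let

$$\Gamma(p,\tau)=-\operatorname{tr}M(p,\tau)-2\cosh(2\pi\kappa\tau),\qquad\text{so that}\quad\Gamma(p,0)=T(p)^2-4 .$$

For large $g$, the function $p\mapsto\Gamma(p,p^2/g)$ is strictly increasing on a fixed neighborhood of $p_*$. It has there a zero $p_c=p_*+O(1/g)$, which is analytic in $1/g$. Put $\omega_c=g/p_c^2$.

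Condition (16) holds to the left of $p_c$ in this neighborhood. By continuity it also holds on any fixed compact subset of $(0,p_*)$ once $g$ is large. Near $p=0$,

$$M(p,p^2/g)=I+p^2\big(\pi[A_1,A_2]+O(p+1/g)\big),$$

so $2-\operatorname{tr}M=\det(M-I)$ is small and positive by (4). Thus (16) holds for all $0<p<p_c$, and every $\omega>\omega_c$ is stabilizing. At $\omega_c$ the multipliers are $-1$ and $-e^{-4\pi\kappa/\omega_c}$.

*Step 4: the coefficients.* Near $(a,\nu)=(\omega_c,\omega_c)$,

$$\Gamma=2\cosh\big(2\pi(\Lambda+\kappa)/\nu\big)-2\cosh(2\pi\kappa/\nu).$$

Put $\Theta=4\pi\sinh(2\pi\kappa/\omega_c)\asymp1/g$. Differentiation at the threshold gives

$$\Theta\,\partial_a\Lambda=\tfrac12p\,\partial_p\Gamma,\qquad\Theta\,\partial_\nu\Lambda=-p\,\partial_p\Gamma-\tau\,\partial_\tau\Gamma.$$

As $g\to\infty$, $p\,\partial_p\Gamma\to4p_*T'(p_*)>0$, while $\tau\,\partial_\tau\Gamma=O(1/g)$. Hence

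$$-\partial_\nu\Lambda\asymp g,\qquad\frac{c}{-\partial_\nu\Lambda}=\frac12+O(1/g).$$

In particular, Assumption 2 holds.

It remains to compare $\mu$ with $-\partial_\nu\Lambda$. Let $A(\phi)$ be the coefficient matrix of (3) at $\omega_c$. By (7), $b=\operatorname{tr}(\Pi(\phi)A(\phi))/\omega_c$, where $\Pi(\phi)$ is the critical spectral projection of the monodromy starting at phase $\phi$. The matrices $A/\omega_c$, and hence these monodromies, are bounded uniformly in $g$. The two multipliers differ by an amount $\asymp1/g$, so $\|\Pi\|=O(g)$ and $\max|b|=O(g)$.

Lemma 1 now gives $\mu=-\partial_\nu\Lambda+O(1)$, and thus $c/\mu=\frac12+O(1/g)$. Finally, $\omega_c(g)$ is analytic and nonconstant, so $\omega_c(g)h/\pi$ is rational for only countably many $g$. ∎

**Proof of Lemma 2.** Let $\bar A$ be the Hurwitz matrix of (LBS). By [1, Theorem 1], the transition matrix of (S) from $t$ to $t+s$ tends to $e^{\bar As}$ as $\omega\to\infty$, uniformly in $t\in\mathbb R$ and $s\in[0,h]$. Choose a norm in which $e^{\bar Ah}$ is a strict contraction. If $w$ were unbounded, $x$ would eventually decay exponentially, and then $w$ would be bounded.

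So $w$ is bounded, and the applied frequency is constant from some $t_K$ on. From then on $x$ is a square-integrable solution of a linear periodic system, and hence decays exponentially.

If the final frequency is not stabilizing, then $x(t_K)$ lies in a proper stable subspace. The finite list of applied frequencies determines both this subspace and the invertible matrix taking $x_0$ to $x(t_K)$. There are only countably many such lists. ∎

### B. Proofs of Auxiliary Results

**Proof of Lemma 3.** Let $w\,\partial_\phi U=A(w,\phi)U$ with $U(w,0)=I$. Near the spectrum of $U(\omega_c,2\pi)$, define $L(s)=2\log(-s)$ around negative real eigenvalues and $L(s)=2\log s$ around the others, using principal logarithms. By the holomorphic functional calculus,

$$\tilde R(w)=\frac w{4\pi}L\big(U(w,2\pi)\big)$$

is real and smooth for $w$ near $\omega_c$, and $e^{4\pi\tilde R/w}=U(w,4\pi)$.

The critical eigenvalues are simple and separated from the rest. So a smooth real $V(w)$ brings $\tilde R$ to block diagonal form $R=V^{-1}\tilde RV$ with the stated $R_c$. A Lyapunov inner product makes $R_s+R_s^\top$ negative definite. Set $P=Ue^{-\tilde R\phi/w}V$. The sign of $\lambda$ follows from $c>0$. ∎

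**Proof of Lemma 4.** The function $q(\zeta)(b(\zeta\cdot h)-\mu)$ has zero mean, and it is independent of $\xi$ when $m=1$. Approximate it within $\eta$ by a trigonometric polynomial of zero mean. By Assumption 3, the corresponding difference equation can be solved term by term. This gives a smooth $\chi$ with

$$\big|q(\zeta)(b(\zeta\cdot h)-\mu)-\chi(\zeta\cdot h)+\chi(\zeta)\big|\le\eta.\tag{17}$$

We now choose $\epsilon$ so that $\epsilon(1+\|\chi\|_{C^1})/\eta$ is sufficiently small. All $O$-constants below depend only on the system, $P$ and $h$. Let $\iota=0$ for a linear system and $\iota=1$ otherwise.

For a small index, $\|z_k\|\le\epsilon$, and for $0\le s\le h$,

$$x(t_k+s)=P(w_k,\phi_k+w_ks)\,e^{R(w_k)s}z_k+O(\iota\|z_k\|^2).\tag{18}$$

Hence $d_k\asymp\|z_k\|^2$, $\Delta_k\asymp t_k\|z_k\|^2=O(\epsilon)$ and $d_k\le\epsilon\Delta_k$. In particular, $w_{k+1}\in\mathcal I$. Expanding $P(w_{k+1},\phi_{k+1})^{-1}$ with the help of (8) gives

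$$z_{k+1}=\big(I-\Delta_kQ(\phi_k+\omega_ch)\big)e^{R(w_k)h}z_k+O\big((\epsilon\Delta_k+\iota\|z_k\|)\|z_k\|\big).\tag{19}$$

The block $e^{R_c(w_k)h}$ multiplies norms by $e^{h\lambda(w_k)}\in[1,1+O(\epsilon)]$, while $\|e^{R_s(w_k)h}\|\le\theta_0<1$. The remaining terms of (19) are $O((\Delta_k+\|z_k\|)\|z_k\|)=O(\epsilon\|z_k\|)$. Statements (a)–(c) follow with $\theta=(1+\theta_0)/2$, by the choice of $\epsilon$.

For (d), let $k$ be aligned and put $\rho_k=t_k\|y_k\|^2\asymp\Delta_k$. From (18), (19) and $\lambda(w_k)=c\delta_k+O(\delta_k^2)$, we obtain

$$\Delta_k=\rho_k\big(q(\zeta_k)+O(\eta)\big),$$

$$\log\frac{\|y_{k+1}\|}{\|y_k\|}=ch\delta_k-\Delta_k\,b(\zeta_k\cdot h)+O\big(\eta(\delta_k+\Delta_k)+\iota\|z_k\|\big).\tag{20}$$

Also $\rho_{k+1}=\rho_k(1+O(\epsilon))$, and $\zeta_{k+1}$ lies within $O(\epsilon)$ of $\zeta_k\cdot h$. Therefore (17) gives

$$\rho_{k+1}\chi(\zeta_{k+1})-\rho_k\chi(\zeta_k)=\Delta_k\big(b(\zeta_k\cdot h)-\mu\big)+O(\eta\Delta_k).$$

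Adding this to (20) proves (9) up to the term $O(\iota\|z_k\|)$. That term vanishes for a linear system. If $\psi_k\ge\eta^{-2}$, it is absorbed because

$$\|z_k\|\le\eta t_k\|z_k\|^2+\frac1{\eta t_k}\le O(\eta\Delta_k)+\eta\delta_k.\qquad∎$$

**Proof of Lemma 5.** By (9) and Lemma 4(a),(c),

$$\log\frac{t_{k+1}r_{k+1}}{t_kr_k}\le(1+3c)h\epsilon'-\frac{\mu}{2C}\,t_kr_k.$$

Choose $\epsilon'\in(0,\epsilon)$ with $(1+3c)h\epsilon'\le\min\{\log2,\,\mu\epsilon/(8C)\}$. If $t_kr_k\le\epsilon/4$, this quantity at most doubles. Otherwise it does not increase. So (11) persists, and $t_{k+1}\|z_{k+1}\|^2\le\epsilon$ by Lemma 4(c). ∎

**Proof of Lemma 6.** We can write

$$F_k(x,w)=\big(X(x,w,wt_k),\;w+D(x,w,wt_k)\big),$$

where $X$ and $D$ are smooth and periodic in their last argument. At $x=0$, the function $X$ vanishes and $D$ vanishes to second order. Thus $DF_k(0,w)$ is block diagonal and invertible.

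Let $G_k$ denote $F_k$ in the coordinates $(z,w)$. Suppose $t_k\ge1$, $w\in[\omega_c-\epsilon_0,\omega_c]$, and $t_k\|z\|$ is sufficiently small. The frequency increment is $O(\|z\|^2)$. Its derivatives are $O(\|z\|)$ in $z$ and $O(t_k\|z\|^2)$ in $w$. The chain rule gives

$$DG_k(z,w)=\operatorname{diag}(e^{R(w)h},1)+O(t_k\|z\|).\tag{21}$$

This proves (c).

For a linear system, $\det DF_k(\cdot,w)$ is a polynomial that is nonzero at $x=0$. So $F_k$ is a local diffeomorphism outside a null set, and preimages of null sets under $F_k$ are null. Induction on $k$ proves (b).

For (a), fix a rational $\vartheta\in(0,1)$ and a large $K$. Let $\mathcal E$ be the closed set of data $(z_K,w_K)$ whose solutions satisfy $\|z_k\|\le\vartheta^k$ and $0\le\delta_k\le\epsilon_0$ for all $k\ge K$.

Take two such solutions with the same $(v_K,w_K)$. Let $Y_k$ be the distance between their $y$-components. Let $N_k$ be the sum of the distances between their $v$-components and between their $w$-components. Apply (21), varying first $z$ and then $w$. Since $\lambda(w_k)\ge0$,

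$$Y_{k+1}\ge Y_k-\varepsilon_k(Y_k+N_k),\qquad N_{k+1}\le N_k+\varepsilon_k(Y_k+N_k),$$

with $\varepsilon_k=O(t_k\vartheta^k)$. For large $K$ we have $\sum_{k\ge K}\varepsilon_k\le\frac18$.

Suppose $Y_K>0$. Since $N_K=0$, induction gives

$$\frac{N_k}{Y_k}\le8\sum_{j=K}^{k-1}\varepsilon_j\le1,\qquad Y_k\ge Y_K\prod_{j\ge K}(1-2\varepsilon_j)>0.$$

This contradicts $Y_k\le2\vartheta^k$. So $\mathcal E$ contains at most one point for each $(v_K,w_K)$, and it is null by Fubini's theorem.

Every solution in (a) meets one of these countably many sets $\mathcal E$. Near the initial condition of a regular solution, $F_{K-1}\circ\dots\circ F_0$ is a local diffeomorphism. The corresponding initial conditions therefore form a null set. ∎

### C. Proofs of Example Results

For sine and cosine dithers, $\gamma_{12}=-\frac12$. The matrix of (LBS) is then $A_0+\frac12[A_1,A_2]$, which gives the entries in the table. Both matrices have negative definite symmetric part, so every $h>0$ is admissible in [1, Lemma 1].

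For (5), the substitution $x=e^{J\nu t/2}\tilde x$ gives the constant matrix $-\frac45I+\sqrt a\,Z-\frac\nu2J$, with $Z=\operatorname{diag}(1,-1)$. Hence

$$\Lambda(a,\nu)=-\tfrac45+\operatorname{Re}\sqrt{a-\nu^2/4}.$$

Thus $\lambda(\omega)\ge0$ exactly on $[\frac45,\frac{16}5]$. At $\frac{16}5$, the critical multiplier $-1$ is simple, $\partial_a\Lambda=\frac58$ and $\partial_\nu\Lambda=-1$.

For (6), the substitution $x=\operatorname{diag}(1,e^{J\nu t})\tilde x$ gives a constant matrix with characteristic polynomial

$$(s-\tfrac15)\big((s+2)^2+\nu^2\big)+a\nu.$$

For $a=\nu=\omega$ this is $s^3+\frac{19}5s^2+(\frac{16}5+\omega^2)s+\frac45(\omega^2-1)$, which is Hurwitz exactly when $\omega>1$. At $\omega=1$ it has a simple zero root and two stable roots. Implicit differentiation gives $\partial_a\Lambda=-\frac5{21}$ and $\partial_\nu\Lambda=-\frac17$.

In both cases $P$ can be taken to be a uniform rotation times a matrix independent of $\phi$. Then $q$ and $b$ are constant, so $\mu=-\partial_\nu\Lambda$ by Lemma 1. Moreover, (17) holds with $\chi=0$ for every $h$, so Assumption 3 is not needed. ∎
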